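# Strategy-Proof Intersection Control Without Payments: A Tight Factor of Two in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a payment-free, strategy-proof intersection manager can approach First-Come-First-Serve (FCFS) when many vehicles (agents) have private earliest and desired passing times. Randomized mechanisms must remain strategy-proof when their coins are public. Suppose that truthful FCFS would delay no agent by more than $k$ headways, and that no agent can pass more than $A$ headways early. We give a mechanism, tuned to $k+A$, that keeps each agent within $(2+o(1))(k+A)$ of its desired time with probability tending to one as $k+A$ grows, uniformly in the number of agents. The factor two is optimal whenever $A=O(k)$. For $A=0$, the best worst-case quadratic cost per agent is $(4/3+o(1))k^2$. Without knowing the traffic, factor two is attained deterministically for $n$ agents up to an additive $o(n)$. If agents cannot pass early and report a single time, factor $2+\varepsilon$ is attained online, with high probability, up to an additive logarithmic term.

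## I. INTRODUCTION

Reservation-based intersection control serves requests in FCFS order [1], or by auction when payments are available [2]. Sayin, Lin, Shiraishi, and Başar [3] study FCFS with two strategic agents, each having an earliest and a desired passing time. They observe that an agent may request a time it cannot meet, provided that it can meet the time it is eventually allocated. They propose a payment-free mechanism and suggest extending it to more agents.

The closest other work is that of Bogomolnaia [4], on unit jobs that want to be served as soon as possible. She shows that the Random Priority, Serial, and Uniform rules are strategy-proof, while FCFS is not. Sakai and Kawase [5] obtain approximate strategy-proofness at a bottleneck by using tolls. To our knowledge, the delay that exact strategy-proofness requires in this setting has not been determined. Standard rules can be far from optimal. If two agents arrive together and one more arrives in every later slot, FCFS delays each by at most one headway, but under Random Priority the lowest-ranked agent waits until the stream ends.

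In this paper, we ask how well any extension of [3] to many agents can perform, in the spirit of approximate mechanism design without money [6]. Our contributions are the following.

- We prove that strategy-proofness forces asymptotically twice the FCFS delay on some profiles, with probability bounded away from zero. We also prove a lower bound for every cost $x^p$ with $p>1$.
- We match these bounds by deferred acceptance with rotating priorities, given a bound on the traffic. For agents that cannot pass early, we give an online version that needs no such bound.
- We construct a deterministic mechanism for all types with factor two and additive error $o(n)$. This is an existence result, with no claim of computational efficiency.

Several ingredients are classical. The lower bound uses the waiting-time computation of renewal theory. The upper bounds use deferred acceptance [7], [8], the busy-interval analysis of earliest-deadline-first scheduling [9], burstiness constraints [10], and counting by minima of exponential variables [11]. The idea of replacing coins by the other agents' reports comes from the derandomization of auctions [12], [13]. Here we must also prevent every collision, which we do by hypergraph edge coloring.

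Section II sets up the model. Section III gives the lower bounds, and Section IV the mechanisms. Section V concludes, and the longer proofs are in the appendices.

## II. PROBLEM FORMULATION

We use the model of [3] with $n$ agents. The unit of time is the headway, written $\delta t+\Delta$ there. Let $\Theta=\{0,\Delta,\dots,\bar\theta\}$, where $1/\Delta$ is an integer. Agent $i$ has a private type $\theta_i=(e_i,d_i)\in\Theta^2$, consisting of its earliest and desired passing times, with $e_i\le d_i$. We call the agent *prompt* if $e_i=d_i$.

A deterministic mechanism maps reported types to times $t_i\in\Delta\mathbb Z$ that are pairwise at least $1$ apart. No $t_i$ precedes the reported $e_i$, and times beyond $\bar\theta$ are allowed. The cost of agent $i$ is $c(|t_i-d_i|)$, where $c$ is strictly increasing. Agents must pass at their allocated times, so a time before the true $e_i$ is worse than every feasible time.

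A mechanism is *strategy-proof* if truthful reporting is a dominant strategy. The *menu* of agent $i$ is the set of times it can obtain, given the other reports. It does not depend on $\theta_i$, and a strategy-proof mechanism gives $i$ a best element of it. A randomized mechanism is strategy-proof if it is a lottery over deterministic strategy-proof mechanisms. Our lower bounds concern this notion, and not truthfulness in expectation.

For integers $k,A\ge0$, let $\mathcal T(k,A)$ be the set of profiles in which $d_i-e_i\le A$ for all $i$, and FCFS on the true desired times delays no agent by more than $k$. The *backlog* of a profile is

$$B=\max_{s\le t}\big(\#\{i:d_i\ge s,\ e_i\le t\}-(t-s)\big).\tag{1}$$

Always $B\le n$. On $\mathcal T(k,A)$, FCFS serves the agents counted in (1) within $[s,t+A+k]$, so $B\le k+A+1$.

When all agents are prompt and sorted by desired time, FCFS serves agent $j$ at $\max_{i\le j}(d_i+j-i)$. Its maximum delay is then $B-1$. By (1), no schedule has a smaller maximum delay.

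## III. LOWER BOUNDS IN A STRATEGIC ENVIRONMENT

FCFS can be manipulated even by prompt agents. Let $\Delta\le1/3$, and let three agents have times $0,2\Delta,3\Delta$. By reporting $\Delta$, the third agent passes at time $1$ instead of $2$.

**Remark 1.** *The mechanism of [3, Corollary 2] can also be manipulated. In the units of that paper, take $\Delta=1$, $\delta t=8$, and types $(0,10)$ and $(0,16)$. The Lemma 2 rows of its Table I give the first agent time $9$. If that agent reports $(10,10)$, they give it time $10$. The equilibrium actions there depend on both types, so the revelation principle does not yield dominant strategies. We use only the model of [3].*

An agent that arrives at a random time waits, on average, half of the gap in its menu into which it falls. In a long queue, capacity forces the average wait to be about $k$. Menus must therefore have gaps of about $2k$. The following theorem makes this precise.

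**Theorem 1.** *Fix $\varepsilon\in(0,1)$, $\alpha\ge0$, and $p>1$. There are $\eta,C>0$ such that the following holds for all sufficiently large $k$, all $A\le\alpha k$, and all $\bar\theta\ge Ck$. For some $n\in[k,Ck]$, every strategy-proof randomized mechanism for $n$ agents has:*

*i) a profile in $\mathcal T(k,A)$ and an agent $i$ with*
$$\Pr\big[\,|t_i-d_i|>2(k+A)-\varepsilon k\,\big]\ge\eta;$$

*ii) a profile in $\mathcal T(k,0)$ with*
$$\mathbb E\sum_i|t_i-d_i|^p\ge(1-\varepsilon)\,n\,\frac{(2k)^p}{p+1}.$$

*Part ii), and part i) for $A=0$, hold even if only prompt reports are allowed.*

*Proof.* See Appendix A. □

Truthful FCFS has social cost at most $nk^p$ on $\mathcal T(k,0)$. Hence no approximation ratio below $2^p/(p+1)$ holds for all $n$ for the social objective of [3] with $c(x)=x^p$.

A mechanism is *non-bossy* if an agent that changes its report without changing its own time changes nobody's time. Deterministic mechanisms of this kind lose an additive term linear in $n$.

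**Proposition 1.** *If $\bar\theta\ge3n$, every deterministic, strategy-proof, non-bossy mechanism delays some agent by at least $2B+n-5$ on some prompt profile.*

*Proof.* Let all types be $(0,0)$, so that $B=n$. We are done if some $t_i>3n$. Otherwise, for each agent except the last to pass, in turn, change its type to $(t_i,t_i)$. It keeps $t_i$ by strategy-proofness, so the schedule does not change. The final profile has $B\le2$, and the last agent is delayed by at least $n-1$. □

## IV. STRATEGY-PROOF INTERSECTION MECHANISMS

We first consider a *slot market* with slots $0,1,2,\dots$. Agent $j$ has integers $0\le a_j\le b_j$. It accepts the slots from $a_j$ on, and ranks them in a sequence in which the slots from $b_j$ on appear in increasing order. A set of agents has *burst at most $\beta$* if

$$\#\{j:b_j\ge s,\ a_j\le t\}\le t-s+\beta\quad\text{for all integers }s\le t.\tag{2}$$

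A profile defines such a market: rank the feasible integers by distance from $d_j$, with ties going to the earlier one. Then $a_j=\lceil e_j\rceil$, $b_j=\lceil d_j\rceil$, and the burst is at most $B+1$.

The *rotating-priority mechanism* with integer period $P$ works as follows.

1. Each agent $j$ receives an independent uniform phase $\phi_j\in\mathbb Z_P$. The slots congruent to $\phi_j$ are *green* for $j$.
2. Slot $x$ gives higher priority to smaller values of $(\phi_j-x)\bmod P$, breaking ties by index.
3. Agents propose to slots in order of preference. Each slot keeps its highest-priority proposer so far and rejects the others.

Step 3 is deferred acceptance [7]. It terminates because a slot that has rejected an agent stays occupied by another, so each agent is rejected at most $n-1$ times. For fixed priorities, no agent can obtain a slot it prefers by changing its ranking [8]. The mechanism is therefore strategy-proof for every $P$ and every $c$.

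The next lemma shows that each agent effectively has a private periodic green light, even at full capacity.

**Lemma 1.** *Let $P=2\beta+2r$ and $1\le w\le P$, where $\beta\ge0$, $r\ge1$, and $w$ are integers. Suppose that the agents other than $i$ have burst at most $\beta$. Fix $\phi_i$ and a green slot $t\ge w-1$ of $i$. Then the menu of $i$ in the slot market meets $\{t-w+1,\dots,t\}$ outside an event $F_t$ with*
$$\Pr[F_t]\le P\big(e^{-w/32}+e^{-r^2/(4P)}\big).$$
*The event $F_t$ depends only on the phases of the agents $j\ne i$ with $a_j\le t$ and $b_j>t-P$.*

*Proof.* See Appendix B. □

**Theorem 2.** *Let $K=k+A\ge2$ and $0<\eta\le1/2$. There is a period, depending only on $K$ and $\eta$, such that for every $n$ and every profile in $\mathcal T(k,A)$, each agent satisfies*
$$|t_i-d_i|\le2K+O\Big(\sqrt{K\log(K/\eta)}+\log(K/\eta)\Big)$$
*with probability at least $1-\eta$ under the rotating-priority mechanism. For $\eta=1/K$ and fixed $p\ge1$,*
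$$\mathbb E|t_i-d_i|^p\le(1+o(1))\frac{(2K)^p}{p+1}$$
*as $K\to\infty$, uniformly in $n$, the profile, and the agent.*

*Proof.* See Appendix C. □

Choosing the period from the reports could give the agents new ways to manipulate. For prompt agents, we avoid this by estimating the queue only from agents that have already passed.

**Theorem 3.** *Suppose that all types and reports are prompt, and let $0<\varepsilon,\eta\le1/2$. There is a strategy-proof randomized mechanism, depending only on $n,\varepsilon,\eta$, such that on every profile, with probability at least $1-\eta$, all delays are at most*
$$(2+\varepsilon)B+O\big(\varepsilon^{-4}\log(n/\eta)\big).$$
*It allocates each slot $x$ using only the reports with $e_i\le x$.*

*Proof.* See Appendix D. □

Finally, we remove the coins, the traffic bound, and the restriction on types, at the cost of a larger additive term. By Proposition 1, such a mechanism must in general be bossy.

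**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and every $\Theta$, some deterministic strategy-proof mechanism satisfies*
$$|t_i-d_i|\le2B+\varepsilon n$$
*for every profile and every agent.*

*Proof.* See Appendix E. □

**Corollary 1.** *The leading constant $2$ in the deviation bounds of Theorems 2–4 cannot be reduced. For $c(x)=x^p$ with $p>1$, the least expected cost per agent that strategy-proof mechanisms can guarantee on $\mathcal T(k,0)$, for all $n$ and $\bar\theta$, is $(2^p/(p+1)+o(1))k^p$ as $k\to\infty$.*

*Proof.* Apply Theorem 1 i) with $A=0$, so that $B\le k+1$ and $n\le Ck$. For fixed parameters, the additive terms of Theorems 2 and 3 are $o(k)$. That of Theorem 4 can be made an arbitrarily small multiple of $k$. The second claim combines Theorem 1 ii) with Theorem 2. □

## V. CONCLUSION

In heavy congestion, strategy-proofness without payments doubles the worst-case delay that can be guaranteed to prompt agents with high confidence. If agents can advance by $A=O(k)$, the best such guarantee is asymptotically $2(k+A)$. Two questions remain open. We do not know whether a deterministic mechanism can have an additive term independent of $n$. Also, Corollary 1 determines the worst-case social cost on $\mathcal T(k,0)$, but for the profile-by-profile approximation ratio we have only a lower bound.

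## REFERENCES

[1] K. Dresner and P. Stone, "A multiagent approach to autonomous intersection management," *J. Artif. Intell. Res.*, vol. 31, 2008.

[2] M. Vasirani and S. Ossowski, "A market-inspired approach for intersection management in urban road traffic networks," *J. Artif. Intell. Res.*, vol. 43, 2012.

[3] M. O. Sayin, C.-W. Lin, S. Shiraishi, and T. Başar, "Reliable intersection control in non-cooperative environments," arXiv:1802.08138, 2018.

[4] A. Bogomolnaia, "On slots' scheduling," *Int. J. Econ. Theory*, published online 2023.

[5] T. Sakai and R. Kawase, "Coarse preference reporting in the bottleneck model: Approximate strategyproofness and efficiency," arXiv:2606.17400, 2026.

[6] A. D. Procaccia and M. Tennenholtz, "Approximate mechanism design without money," in *Proc. ACM EC*, 2009.

[7] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

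[8] L. E. Dubins and D. A. Freedman, "Machiavelli and the Gale–Shapley algorithm," *Amer. Math. Monthly*, vol. 88, 1981.

[9] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, 1973.

[10] R. L. Cruz, "A calculus for network delay, Part I," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[11] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[12] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of auctions," *Games Econ. Behav.*, vol. 72, 2011.

[13] O. Ben-Zwi, I. Newman, and G. Wolfovitz, "Hats, auctions and derandomization," *Random Struct. Algorithms*, 2014.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs," *J. Combin. Theory A*, vol. 51, 1989.

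[16] J. Kahn, "Asymptotically good list-colorings," *J. Combin. Theory A*, vol. 73, 1996.

## APPENDIX

We use the following Chernoff bound. If $X$ is a sum of independent indicators, $\mathbb EX\le\mu$, and $y>0$, then

$$\Pr[X-\mathbb EX\ge y]\le\exp\big(-y^2/(2\mu+2y)\big).\tag{3}$$

### A. Proof of Theorem 1

Let $\lambda$ be a large integer. Put $L=\lambda k$, $k'=k-\lceil k^{2/3}\rceil$, $m=k'+A$, and $n=L+m$. Constants in $O(\cdot)$ depend only on $\varepsilon,\alpha,p$, and $o(\cdot)$ refers to $k\to\infty$ with $\lambda$ fixed.

There are $m$ *fixed* agents: $k'$ of type $(0,0)$, and one of type $(0,j)$ for each integer $0\le j<A$. The other $L$ agents are *random*, with independent types $(e,e+A)$, where $e$ is uniform on $\{0,\dots,L-1\}$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every interval of $y$ integers contains at most $y+k^{2/3}-1$ of the random values $e$. Every such interval then contains at most $y+k-1$ desired times. So the profile lies in $\mathcal T(k,A)$, and stays there when any one type is replaced by a prompt integer type.

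*Part i).* Put $D=2(k+A)-\varepsilon k$ and $G=D+\varepsilon k/2\ge2A$. Suppose that, throughout $\mathcal T(k,A)$, each agent deviates by more than $D$ with probability less than $\eta$.

Fix a random agent $i$. Apply the supposition with its type replaced by $(x,x)$, for each of the $O(\lambda)$ multiples $x$ of $\lfloor\varepsilon k/2\rfloor$ in $[0,L+A+k]$. With probability $1-O(\lambda\eta)-o(1)$, its menu meets every such $[x,x+D]$. In that case it meets $(y,y+G]$ for every real $y\in[0,L+A]$.

Condition on a menu with this last property. The value $e_i$ remains uniform. For real $e$, let $f(e)$ be the latest best element of the menu for type $(e,e+A)$. This function is nondecreasing.

Suppose that $d=e+A$ runs through a gap of length $g\le G$ between consecutive menu elements. The left endpoint is chosen on an initial segment of length $l=\min(A,g/2)$, and the right endpoint afterwards. The integral of $f-d$ over the gap is

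$$\tfrac12\big((g-l)^2-l^2\big)=g(g/2-l)\le g(G/2-A).$$

The two incomplete gaps at the ends of $[A,L+A]$ contribute at most $2G^2$. So the conditional mean of $t_i$ is at most

$$\frac1L\int_0^Lf(e)\,de\le\frac L2+\frac G2+\frac{2G^2}{L}.$$

A fixed agent has $t_i\le A+D$ except with probability $\eta+o(1)$. The allocated times are nonnegative and at least $1$ apart, so

$$\frac{n(n-1)}2\le\mathbb E\sum_i\min(t_i,n)\le\frac{L^2+LG}2+O(k^2)+n^2\big(O(\lambda\eta)+o(1)\big).$$

The left side is at least $L^2/2+Lm-n/2$, and $m-G/2=\varepsilon k/4-o(k)$. Dividing by $k^2$ gives

$$\lambda\varepsilon/4\le O(1)+O(\lambda^3\eta)+o(1).$$

This is false if we choose $\lambda$ large, then $\eta$ small, and then $k$ large.

*Part ii).* Use the same $n$, but move the $A$ agents of types $(0,j)$ to prompt types at $2L,2L+1,\dots$, and give the random agents types $(e,e)$. For large $\lambda$, the profile is in $\mathcal T(k,0)$ with probability $1-o(1)$. In the sums below we omit the moved agents.

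Suppose that the expected social cost is below $V=(1-\varepsilon)n(2k)^p/(p+1)$ throughout $\mathcal T(k,0)$. Put $z_i=\min(\lfloor t_i\rfloor,L-1)-e_i$. Since $0\le z_i\le\min(t_i-e_i,L)$, we have $\mathbb E\sum z_i^p\le(1+o(1))V$.

The integers $\lfloor t_i\rfloor$ are distinct and $\mathbb E\sum e_i=L(L-1)/2$, so $\mathbb E\sum z_i\ge k'(L-1)$. By Hölder's inequality, the $k'$ fixed agents contribute $O(\lambda^{1/p}k^2)$ to this sum. Thus the value $z$ of a uniformly selected random agent satisfies

$$\mathbb Ez\ge k\big(1-O(\lambda^{1/p-1})-o(1)\big).$$

For a fixed menu, the range of $e_i$ splits into runs on which $z_i$ takes the values $g-1,\dots,1,0$. Hence $z$ is distributed as $\lfloor\Gamma U\rfloor$, where $U$ is uniform on $[0,1)$ and $\Gamma$ is an independent positive integer. Jensen's inequality gives

$$\mathbb E(z+1)^p\ge\frac{(\mathbb E\Gamma)^p}{p+1}\ge\frac{(2\,\mathbb Ez)^p}{p+1}.$$

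Since $L/n=1-O(1/\lambda)$, this contradicts $L\,\mathbb Ez^p\le(1+o(1))V$ for large $\lambda$ and $k$. □

### B. Proof of Lemma 1

Let $g_j$ be the integer in $(t-P,t]$ congruent to $\phi_j$. For integers $s\le t$, define

$$X(s)=\#\{j\ne i:\ b_j\ge s,\ \max(a_j,s)\le g_j\}.$$

Let $F_t$ be the event that $X(s)\ge t-s+1$ for some $s\le t-w+1$. An agent with $a_j>t$ is never counted. An agent with $b_j\le t-P$ is counted exactly when $b_j\ge s$. So $F_t$ depends only on the stated phases.

Let $i$ rank the slots from $t-w+1$ on in increasing order, and suppose that it obtains a slot after $t$. We show that $F_t$ occurs. Call a slot $x\le t$ *urgent* if its final holder has a green slot in $[x,t]$. A slot that rejects an agent with a green slot in $[x,t]$ is urgent, by the priority rule. In particular, $t-w+1,\dots,t$ are urgent.

Let $[s,t]$ be the maximal run of urgent slots ending at $t$, and let $j$ hold a slot $x$ in it. Then $j\ne i$ and $\max(a_j,s)\le x\le g_j$. If $b_j<s$, then $j$ prefers $s-1$ to $x$ and was rejected there. That would make $s-1$ urgent. Hence $b_j\ge s$, and $X(s)\ge t-s+1$.

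To bound the probability, write $L=t-s+1$. For $w\le L<P$, (2) gives

$$\mathbb EX(s)\le\frac1P\sum_{g=s}^t(g-s+\beta)\le L\Big(1-\frac{P-L+2r}{2P}\Big).$$

By (3), $\Pr[X(s)\ge L]$ is at most $e^{-w/32}$ if $L\le P/2$, and at most $e^{-r^2/(4P)}$ otherwise.

For $L\ge P$,

$$\mathbb EX(s)\le\frac1P\sum_{g=t-P+1}^t(g-s+\beta)\le L-r.$$

Moreover, $X(s)-X(s_0)$ is deterministic, where $s_0=t-P+1$. So each of these cases implies the single event $X(s_0)-\mathbb EX(s_0)\ge r$, whose probability is at most $e^{-r^2/(2P)}$. A union bound over at most $P$ events finishes the proof. □

### C. Proof of Theorem 2

Take $\beta=K+2$, $\lambda=\ln(K/\eta)$, and $w=r=\lceil C(\sqrt{K\lambda}+\lambda)\rceil$. For a large absolute constant $C$, the bound in Lemma 1 is at most $\eta$.

Let $t$ be the first green slot of $i$ from $b_i+w-1$ on. Then $t-(b_i+w-1)$ is uniform on $\{0,\dots,P-1\}$. Outside $F_t$, the menu meets $[d_i,t]$, so $|t_i-d_i|\le t-d_i\le P+w$. This proves the first claim.

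Since $b_j-a_j\le A\le P$, the events $F_t,F_{t+2P},F_{t+4P},\dots$ depend on disjoint sets of phases. Given $\phi_i$, they are independent. Hence $\Pr[|t_i-d_i|>2mP]\le\eta^m$ for all integers $m\ge1$. With $U$ uniform on $[0,1]$,

$$\mathbb E|t_i-d_i|^p\le\mathbb E(w+PU)^p+\sum_{m\ge1}\eta^m\big(2(m+1)P\big)^p.$$

For $\eta=1/K$, we have $P=(2+o(1))K$ and $w=o(K)$, which gives the second claim. □

### D. Proof of Theorem 3

*The mechanism.* Let $N\ge12$ be an integer of order $1/\varepsilon$. Put $v=\lceil4N^2\ln(3n^2/\eta)\rceil$ and $\Lambda=Nv$. Divide the slots into blocks $h=0,1,\dots$ of length $\Lambda$. The last $v$ slots of a block are *probes*, and the others are *regular*. Let $z_h$ be the last regular slot of block $h$.

Agent $j$ is *waiting* from slot $a_j=\lceil e_j\rceil$ until it is served. Each slot serves a waiting agent if there is one, with ties broken by index.

At a probe, every agent draws a fresh exponential score of rate $1$, and the waiting agent with the lowest score is served. Let $\hat q_h$ be $v$ divided by the sum of the winning scores in block $h$, or $0$ if one of its probes is idle. Set $u_0=0$ and

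$$P_h=N\Lambda+\frac2{1-6/N}\max_{0\le g\le h}\big((1+1/N)\hat q_g+v\big),\qquad u_{h+1}=u_h+\frac\Lambda{P_h}.$$

Each agent has an independent uniform phase $\phi_j\in[0,1)$. A regular slot in block $h$ serves the waiting agent with the least $(\phi_j-u_h)\bmod1$.

*Incentives.* Fix the coins. Until $i$ is served, the run coincides with the run without $i$. So the set of slots that $i$ would win is independent of its report. It receives the first such slot from its reported time on, and truthful reporting is optimal.

*The estimates.* Let $q(x)$ be the number of agents waiting at the start of slot $x$. It depends only on the profile. Applying (2) from the start of the busy period gives $q(x)\le B+1$.

Given the phases and the past, the winning score at a busy probe $x$ is exponential with rate $q(x)$. The winning scores are therefore independent of one another and of the phases.

A sum of $v$ independent exponentials of rate $1$ lies within $(1\pm1/N)v$ except with probability $2e^{-v/(4N^2)}$. The probes of block $h$ satisfy $q(x)\ge q(z_h)-v$, and at most $n$ blocks have no idle probe. So, except with probability $2\eta/3$, all $h$ satisfy

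$$q(z_h)\le(1-6/N)P_h/2,\qquad P_h\le(2+O(1/N))B+O(N\Lambda).\tag{4}$$

Condition on winning scores that satisfy (4). The phases remain independent and uniform.

*The delay.* Extend $z_h$ and $u_h$ to negative $h$, using $P_h=P_0$. Call block $h$ *green* for $j$ if $[u_h,u_{h+1})$ meets $\phi_j+\mathbb Z$. Fix $i$ and $\phi_i$. Let $h$ be the first green block of $i$ that is at least $N$ blocks after the one containing $a_i$, and put $t=z_h$. Then $t-e_i\le\max_gP_g+O(N\Lambda)$. By (4), it suffices to show that $i$ is served by $t$.

Let $g_j$ be the last green block of $j$ up to $h$. Let $J\ge N$ be the least integer with $u_{h+1}-u_{h+1-J}\ge1$. Then $h-J<g_j\le h$. The probabilities $\pi_g=\Pr[g_j=g]$ satisfy $\pi_g\le\Lambda/P_g$, with equality for $h-J+1<g\le h$.

Suppose that $i$ is not served by $t$. Call a slot $x\le t$ *urgent* if it serves some agent $j$, and either $x$ is a probe or $x\le z_{g_j}$. By the priority rule, $x$ is urgent whenever an agent $j$ with $x\le z_{g_j}$ is waiting there. So the maximal urgent run $[s,t]$ reaches back at least to the start of block $h-N+1$.

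Let $I$ count the blocks $g\in(h-J,h]$ with $z_g\ge s$, so that $N\le I\le J$. Define

$$X(s)=\#\{j\ne i:s\le a_j\le z_{g_j}\}.$$

The run has at most $Iv$ probes in blocks after $h-J$. Each of its other slots $x$ serves an agent $j$ with $x\le z_{g_j}$. That agent has $a_j\ge s$, since otherwise $s-1$ would be urgent. Thus $X(s)\ge t-s+1-Iv$.

On the other hand, at most $z_g-s+q(z_g)$ agents have $s\le a_j\le z_g$, so

$$\mathbb EX(s)\le\sum_{g=h-I+1}^h\pi_g\big(z_g-s+q(z_g)\big).$$

By (4), the terms $\pi_gq(z_g)$ total at most $I\Lambda/2-3Iv$. For the remaining terms, move the weight of the first block to the second, which can only increase the sum. The weights on the last $I-1$ blocks are now nonincreasing and total at most $1$. So the sum is at most the plain average of $z_g-s$ over these blocks, which is $t-s-(I-2)\Lambda/2$. Since $\Lambda\le Iv$, we obtain $\mathbb EX(s)\le t-s-2Iv$.

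Failure therefore requires $X(s)-\mathbb EX(s)\ge Iv$ for some $s$ with $I\ge N$. If $s<z_{h-J+1}$, replacing $s$ by $z_{h-J+1}$ changes neither this difference nor $I$. We may thus assume $t-s\le I\Lambda$, and (3) bounds the probability by $e^{-v/4}$. A run has at most $n$ slots, so there are at most $n^2$ pairs $(i,s)$. Their total probability is at most $\eta/3$. □

### E. Proof of Theorem 4

We construct random coarse menus, round them to deterministic ones, and then choose exact times.

Fix a large integer $T$ depending on $\varepsilon$, and let $n\to\infty$. Put

$$R=4T^5+1,\quad\ell=\lceil n/(TR)\rceil,\quad M=R\ell,\quad C=\lfloor(1-1/T)M\rfloor,\quad S=3TR+1.$$

Every menu below will meet $[d,d+3n]$ for all $d\ge0$. We may therefore replace $e_i$ by $\max(e_i,d_i-3n)$. This changes no best choice and does not increase $B$.

*Cell* $x\ge0$ consists of the $\ell$ integers in $[x\ell,(x+1)\ell)$. The *coarse type* of $i$ is $\tau_i=(\hat e_i,\hat d_i)=(\lfloor e_i/\ell\rfloor,\lfloor d_i/\ell\rfloor)$, so $0\le\hat d_i-\hat e_i\le S$. A *view* is a pair $(i,\tau_{-i})$. We will assign a menu to every view and give each agent a best element of its menu. Such a rule is strategy-proof, so the task is to avoid collisions.

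Call a coarse type *clear* for a residue $\rho\in\{0,\dots,R-1\}$ if

$$\hat e\not\equiv\rho\quad\text{and}\quad2(\hat d-\rho)\not\equiv0,\pm1\pmod R.$$

Since $R$ is odd, each coarse type is unclear for at most four residues. For a clear type, a cell $x\equiv\rho$ is entirely feasible if $x\ge\hat e$, and entirely infeasible otherwise. Two distinct such cells satisfy $|x+x'-2\hat d|\ge2$. So every time in the cell nearer to $\hat d$ is nearer to $d$ than every time in the other cell.

*Step 1: auxiliary markets.* For each $\rho$, form a slot market in which cell $\rho+jR$ carries the slots $jC,\dots,jC+C-1$. An agent accepts the slots of the cells $x\ge\hat e$ and ranks them by $|x-\hat d|$, with ties going to the lower slot. Its values $a$ and $b$ are the first slots carried by cells from $\hat e$ on and from $\hat d$ on, respectively.

Let $\beta_\rho(\tau)$ be the least integer $\beta\ge0$ satisfying (2). Removing an agent lowers it by $0$ or $1$. For $0\le s\le t$, an agent counted in (2) has

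$$d\ge\big(\rho+(\lceil s/C\rceil-1)R+1\big)\ell,\qquad e\le\big(\rho+\lfloor t/C\rfloor R+1\big)\ell.$$

By (1), there are at most $B+M+(t-s)M/C$ such agents. Only $t-s\le n$ matters in (2), so $\beta_\rho(\tau)\le B+O(n/T)$.

*Step 2: a lottery for each view.* Choose $\rho$ uniformly among the residues for which at most $n/T^3$ of the other agents are unclear. There are at least $R-4T^3$ such residues. Choose $r$ uniformly in $\{M+1,\dots,2M\}$, put $P=2\beta_\rho(\tau_{-i})+2r$, and draw the phases. Let $\mathcal O$ be the set of cells that carry a slot in the menu of $i$ under the rotating-priority mechanism.

Apply Lemma 1 with $w=M$. The menu can miss a window only if the first slot of that window is among the first $n$ choices of another agent. So at most $n^2$ windows are at risk. Since $P=O(n)$ and $M\ge n/T$, with probability $1-o(1)$ the menu meets every set of $P+M$ consecutive slots. Condition the lottery on this event.

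Then $\mathcal O$ contains a whole cell in $[d,d+G]$ for every $d\ge0$, where

$$G=2M+(P+M)M/C\le2B+O(n/T)\le2B+\varepsilon n\le3n.\tag{5}$$

Here $B$ is the backlog of any profile consistent with the view.

Given an outcome $(\rho,\mathcal O)$, a clear agent *claims* the cell of $\mathcal O$ nearest to $\hat d_i$ among those from $\hat e_i$ on. This is the cell it receives in the auxiliary market. An unclear agent claims all cells of $\mathcal O$ within $S$ of $\hat d_i$. However we select one time from each cell of $\mathcal O$, every best selected time lies in a claimed cell. By (5), all claimed cells are within $S$ of $\hat d_i$.

Fix a coarse profile $\tau$ and a cell $x$, with residue $\rho$. Given $\rho$, all agents draw their periods from a common set of $M+1$ values, each with probability at most $1/M$ before conditioning. For each period and choice of phases, the auxiliary market puts at most $C$ agents in $x$. If an unclear agent can draw $\rho$, then at most $n/T^3+1$ agents are unclear for $\rho$. So the expected number of claims on $x$ at $\tau$ is at most

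$$(1+o(1))\frac{(1+1/M)C+n/T^3+1}{R-4T^3}\le(1+o(1))\,\ell\,\frac{1-T^{-1}+T^{-2}}{1-T^{-2}}\le\Big(1-\frac1{3T}\Big)\ell.$$

*Step 3: rounding.* Call $(\tau,x)$ *crowded* if more than $\ell/2$ agents have $|\hat d_j-x|\le S$. Other pairs never have more than $\ell/2$ claims.

For a given view, at most $(2S+1)n/(\ell/2-1)$ cells can be crowded. At most $Z=(2S+1)(S+1)$ coarse types can claim a given cell. So each outcome of each view contributes to at most $Q$ crowded pairs, where $Q$ depends only on $T$.

We use the Beck–Fiala argument [14], with the finitely many lottery probabilities as variables. Suppose that $f>0$ variables are fractional. They belong to at most $f/2$ views, and fewer than $f/2$ crowded pairs involve more than $2Q$ of them. We can therefore move the fractional variables, preserving each view's total and the expected claims of those pairs, until one becomes $0$ or $1$. Repeat until none is fractional.

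Once a pair stops being preserved, its claims can increase by at most $2Q$. For large $n$, we obtain one outcome per view such that every pair $(\tau,x)$ has at most $(1-1/(4T))\ell$ claims.

*Step 4: exact times.* We use the following case of the Pippenger–Spencer theorem [15], in the maximum-degree form given in [16].

*For every integer $z\ge2$ and every $\gamma>0$, the following holds for all sufficiently large $D$. Let a finite $z$-uniform hypergraph have maximum degree at most $D$, and let any two vertices lie in at most one common edge. Then its edges can be colored with at most $(1+\gamma)D$ colors so that intersecting edges have different colors.*

Fix a cell $x$, and take the coarse profiles as vertices. For each view with $x\in\mathcal O$, form the edge consisting of the profiles that extend this view and at which its agent claims $x$. Pad each edge to size $Z+1$ with new vertices of its own.

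Two distinct profiles extend at most one common view. By Step 3, all degrees are at most $(1-1/(4T))\ell$. So $\ell$ colors suffice when $n$ is large in terms of $T$. Identify the colors with the $\ell$ times in cell $x$.

The menu of a view consists of its color in each cell of $\mathcal O$. If two agents choose times in the same cell, both claim that cell. Their edges then meet at the current coarse profile, so their times are distinct integers. The allocation is therefore collision-free at every profile, and (5) gives $|t_i-d_i|\le2B+\varepsilon n$. □
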